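# The Price of Federated Fairness without Sensitive Groups under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensitive groups are unknown, fairness is measured by criteria that depend only on the distribution of individual losses. We study such criteria for a federation that keeps learning while its population changes arbitrarily. The groups are named afterwards, among everyone the federation served. For criteria that protect groups of relative size at least $\rho$, we determine the worst-case factor by which an online learner falls behind the best fixed model. The factor is $(1+o(1))\ln\ln(1/\rho)$ for rank-weighted criteria, $(\ln(1/\rho))^{1/2+o(1)}$ for homogeneous convex criteria, and $\Theta\big((\ln(1/\rho)/\ln\ln(1/\rho))^2\big)$ for general convex criteria. One federated algorithm attains all three upper bounds, exchanging a model, a gradient and a few scalars per round. The lower bounds hold for every randomized learner. By contrast, every learner that converges on stationary data can lose a factor $1/\rho$, already for the conditional value-at-risk.

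## 1 Introduction

In federated learning (FL), clients train a shared model through a server while keeping their data local. A deployed federation often continues to train as its clients and users change.

The groups that deserve protection may be identified only later. Papadaki et al. (2024) address this with the relaxed conditional value-at-risk (RCVaR), which mixes the average loss with the loss of the worst group of size $\rho$. They propose their algorithm, FedSRCVaR, for online use as well, but analyze it on a fixed population. An audit of a live system concerns the losses that people actually received. Its groups can cut across both clients and time.

This paper asks how well a federation can do in such an audit, for any convex criterion that needs no group labels. We define the *price* of a criterion as the factor by which the learner's losses must be scaled down to match the best fixed model.

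**Main Contributions.** We determine the largest price in each of three nested classes as $\rho\to0$ (Theorems 5.4 and 6.1).

| Class | Examples | Largest price |
|---|---|---|
| Spectral | RCVaR, rank-weighted averages | $(1+o(1))\ln\ln\frac1\rho$ |
| Homogeneous | coherent risk measures, symmetric norms | $\left(\ln\frac1\rho\right)^{1/2+o(1)}$ |
| Convex | tail penalties with a soft cap on average loss | $\Theta\Big(\big(\frac{\ln(1/\rho)}{\ln\ln(1/\rho)}\big)^2\Big)$ |

Thus every convex group-blind criterion can be learned under arbitrary drift at a polylogarithmic price. Minimizing the average loss guarantees only a factor $1/\rho$, and we know of no better published bound for these classes. We also show that polynomial factors return if the learner must converge on stationary data or if convexity is dropped.

## 2 Related Work

**Fairness without Sensitive Groups.** Hashimoto et al. (2018) and Martinez et al. (2021) control the risk of every large enough subpopulation, and Papadaki et al. (2024) bring this approach to FL. Williamson and Menon (2019) express fairness through risk measures. Our definition of a criterion follows the representation of Kusuoka (2001).

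**Risk-Averse Online Learning.** Even-Dar et al. (2006) prove negative results for mean-variance and Sharpe-ratio objectives with adversarial rewards. Cardoso and Xu (2019) study CVaR and spectral risks of the realized loss sequence. Theirs is the closest objective to ours, but their data are i.i.d., as are those of Soma and Yoshida (2020). Chen et al. (2026) use conformal inference to control CVaR on adversarial data.

**Online Optimization with Norms.** Kesselheim et al. (2023, 2026) study norms of loads that accumulate on a fixed set of resources. In our problem every individual is a new coordinate, and the criterion need not be a norm.

We borrow several techniques:

- the reduction to logarithmically many top sums (Chakrabarty and Swamy, 2019);
- thresholds proportional to accumulated value (Kuhnle, 2021);
- additive shifts from online covering (Buchbinder and Naor, 2009);
- exponential prices (Aspnes et al., 1997);
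- nested random menus (Azar et al., 1995);
- embedding an unconditional norm into a symmetric one through separated scales (Lindenstrauss, 1972).

The covering games of Appendix B.2 serve as tools, and we claim no priority for them in isolation.

## 3 Problem Formulation

### 3.1 Group-Blind Criteria

For a bounded random loss $L\ge0$ and $u\in(0,1]$, the conditional value-at-risk is

$$C_u(L)=\max\{\mathbb E[\gamma L]/u:\ 0\le\gamma\le1,\ \mathbb E\gamma\le u\}.\tag{1}$$

Here $\gamma$ is a fractional group membership. Thus $C_u$ is the average loss of the worst group of size $u$, and $C_1$ is the mean. The map $C_u$ is monotone and sublinear, and $C_u(L+\xi)=C_u(L)+\xi$ for $\xi\ge0$. As a function of $u$, $C_u$ is nonincreasing and $uC_u$ is nondecreasing.

**Definition 3.1 (Criterion).** A *convex criterion with floor* $\rho\in(0,1)$ is a finite-valued functional

$$F(L)=\sup_{(\mu,\pi)\in\mathcal M}\Big\{\int C_u(L)\,d\mu(u)-\pi\Big\},$$

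where each $\mu$ is a finite nonnegative measure on $[\rho,1]$ and $\pi\in\mathbb R$. It is *homogeneous* if every $\pi$ is zero. It is *spectral* if, in addition, $\mathcal M$ has one element.

### 3.2 Federated Fairness under Drift

The horizon $T$ is known. In round $t$ the server deploys $\theta_t\in\Theta$, and the clients serve individuals with pooled distribution $P_t$. The stream $P_1,\dots,P_T$ is arbitrary, and $P_t$ may consist of one individual. With $t$ uniform on $[T]$ and $Z\sim P_t$, put

$$L_{\rm alg}=\ell(\theta_t;Z),\qquad L_\theta=\ell(\theta;Z).$$

**Definition 3.2 (Price).** A learner has *ratio* $\alpha$ if there is a sequence $\xi_T\to0$ such that, for all large $T$,

$$\mathbb E\,F(L_{\rm alg}/\alpha)\le F(L_\theta+\xi_T)$$

for every stream and every $\theta\in\Theta$. The expectation is over the learner's randomness. The *price* of $F$ is the infimum of the ratios achievable on every instance $(\Theta,\ell)$ satisfying Assumptions 5.1 and 5.2.

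For homogeneous $F$ this is the usual competitive ratio. For other criteria, scaling the losses keeps the ratio independent of the units of $F$.

**Connections to RCVaR.** RCVaR is the spectral criterion $\epsilon C_1+(1-\epsilon)C_\rho$.

**Connections to Social Cost Functions.** Let $f$ be a convex, nondecreasing, permutation-invariant function on $\mathbb R^n$. It is a supremum of affine functions with nonnegative slopes. By symmetry, sorted slopes may be paired with sorted losses. Summation by parts then puts $f$ in the form of Definition 3.1 with floor $1/n$. The definition therefore asks only for anonymity, monotonicity, convexity and a smallest group size.

## 4 Optimization Method

### 4.1 Finite Approximation of a Criterion

For a grid ratio $\vartheta>1$, let $m=1+\lceil\log_\vartheta(1/\rho)\rceil$ and $\rho_a=\max\{\rho,\vartheta^{1-a}\}$ for $a\in[m]$. The *profile* of $L$ is $v(L)=(C_{\rho_a}(L))_{a\le m}$. It satisfies $v_a\le v_{a+1}\le\vartheta v_a$.

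Let $a(u)$ be the least index with $\rho_a\le u$, and define

$$N(v)=\sup_{(\mu,\pi)\in\mathcal M}\Big\{\int v_{a(u)}\,d\mu(u)-\pi\Big\}.$$

This function is finite, convex and nondecreasing on $\mathbb R^m$, hence continuous. Since $C_u\le v_{a(u)}\le\vartheta C_u$,

$$N(v(L)/\vartheta)\le F(L)\le N(v(L)).\tag{2}$$

Products, quotients, maxima and inequalities of vectors are coordinatewise. With the constants of Section 5, we write

$$\kappa=(\rho T)^{-1/2},\qquad \xi_0=2GM\kappa,\qquad \xi=\xi_0+B\kappa.$$

### 4.2 FedRatchet: Federated Learning with Rising Thresholds

**Algorithm 1 (FedRatchet).** Start from any $\theta_1\in\Theta$. For $t=1,\dots,T$:

1. The server broadcasts $\theta_t$, thresholds $c_t\in\mathbb R_+^m$ and prices $g_t\in\mathbb R_+^m$.
2. Clients compute $I_{t,a}(z)=\mathbf 1\{\ell(\theta_t;z)>c_{t,a}\}$. From their local averages the server obtains
$$\Delta_{t,a}=\frac{\mathbb E_{P_t}[I_{t,a}\,\ell(\theta_t;Z)]}{\rho_aT},\qquad \nabla_t=\sum_a\frac{g_{t,a}}{\rho_aT}\,\mathbb E_{P_t}[I_{t,a}\nabla\ell(\theta_t;Z)].$$
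3. The server sets $\theta_{t+1}=\mathrm{proj}_\Theta(\theta_t-\eta_t\nabla_t)$ with $\eta_t=M(2\sum_{i\le t}\|\nabla_i\|^2)^{-1/2}$. The sum runs from the last restart, and no step is taken while it is zero.
4. The server updates thresholds and prices by one of the following rules.

We write $s_t=\sum_{i<t}\Delta_i$.

**Rule H (homogeneous criteria).** Take $\vartheta=2$. Choose $b\ge0$ such that

$$\|bv\|_2\le N(v)\le\sqrt m\,\|bv\|_2\quad\text{for all }v\ge0.\tag{3}$$

Appendix A.2 shows that $b$ exists. Set $c_t=s_t$ and $g_t=b^2s_t$.

**Rule S (spectral criteria, $\rho\le e^{-e}$).** Take $\delta=(\ln\ln\frac1\rho)^{-1/2}$ and $\vartheta=1+\delta$. Normalize $N(v)=\sum_a\mu_av_a$ so that $\sum_a\mu_a=1$, and ignore indices with $\mu_a=0$. Put

$$w_{t,a}=\mu_a(B\kappa+s_{t,a}),\qquad S_t=\sum_aw_{t,a},\qquad K=\ln(m/\delta)+1/\delta.$$

Set $c_{t,a}=K(w_{t,a}+\delta S_t/m)/\mu_a$ and $g_{t,a}=\mu_aS_t^\delta$.

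**Rule C (convex criteria).** Take $\vartheta=2$, $\delta=m^{-2}$, $h=\lceil\frac12\log_2m\rceil$ and $\tilde N(v)=N(v/2)$. Let

$$\mathcal P=\{v\in[\xi,B+\xi]^m:\ v_a\le v_{a+1}\le2v_a\text{ for all }a<m\}.$$

Before training, the server builds a finite chain of candidate sets. Start from $q^1=\xi\mathbf 1$ and $\lambda_1=\tilde N(q^1)$. Given $q^e$, put $r^e=2^hq^e$, and let $p$ minimize $\tilde N$ over the compact set

$$\{v\in\mathcal P:\ v_a\ge r_a^e\text{ for some }a\}.$$

Set $\lambda_{e+1}=\tilde N(p)$ and $q^{e+1}=\max(q^e,p)$. If that set is empty, set $\lambda_{e+1}=\infty$ and stop. Let $\mathcal X_e$ consist of $0$ and the closure of $\{v\in\mathcal P:\tilde N(v)<\lambda_{e+1}\}$.

Training proceeds in epochs $e=1,2,\dots$, with a state vector $y$ that starts at $0$. In each round of epoch $e$:

- Use $c_t=2r^e$ and $g_t=\exp(y)/r^e$.
- After the round, add $\Delta_t/(8r^e)$ to $y$. Let $g^+=\exp(y)/r^e$, and let $x$ maximize $\langle g^+,x\rangle$ over $\mathcal X_e$.
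- If the sum of $\langle g_i,\Delta_i\rangle$ over the current epoch exceeds $2\langle g^+,x\rangle$, end the epoch. In that case record $x^e=x$, replace $y$ by $(y-x^e/r^e-\delta\mathbf 1)_+$, and restart the step size.

**Comparison to FedSRCVaR.** Both methods train one model and emphasize samples above shared thresholds. FedSRCVaR moves its threshold by gradient descent, so that it tracks a quantile of the current data. The thresholds of FedRatchet never decrease, because they account for losses already incurred.

## 5 Algorithmic Analysis

**Assumption 5.1.** The set $\Theta\subset\mathbb R^d$ is closed and convex, with diameter at most $M$.

**Assumption 5.2.** Each $\ell(\cdot;z)$ is convex, takes values in $[0,B]$ with $B>0$, and has subgradients of norm at most $G$.

The next lemma holds for arbitrary nonnegative thresholds and prices. Write $p_{t,a}=\mathbb E_{P_t}[I_{t,a}]/(\rho_aT)$, and note that

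$$c_{t,a}\,p_{t,a}\le\Delta_{t,a}\le B\kappa^2.\tag{4}$$

**Lemma 5.3 (Reweighting).**

1. $v(L_{\rm alg})\le\max_tc_t+s_{T+1}$.
2. Let $\mathcal I$ be an interval of rounds that begins at round $1$ or at a restart, and contains no later restart. Put $A_a=\max\{\max_{t\in\mathcal I}g_{t,a},\ \sum_{t\in\mathcal I}g_{t,a}p_{t,a}\}$. Then, for every $\theta\in\Theta$,
$$\sum_{t\in\mathcal I}\langle g_t,\Delta_t\rangle\le\langle A,\ v(L_\theta)+\xi_0\mathbf 1\rangle.$$

**Theorem 5.4 (Guarantees of FedRatchet).** Let $F$ have floor $\rho$, and let $\rho T\ge m^4$. On every stream and for every $\theta\in\Theta$, Algorithm 1 satisfies

$$F(L_{\rm alg}/\alpha)\le F\Big(L_\theta+\frac{2GM+B}{\sqrt{\rho T}}\Big),$$

where

1. $\alpha=\ln\ln\frac1\rho+O\big(\sqrt{\ln\ln(1/\rho)}\big)$ for spectral $F$ under Rule S;
2. $\alpha=8\sqrt{2+\log_2(1/\rho)}$ for homogeneous $F$ under Rule H;
3. $\alpha=O\big((\ln\frac1\rho/\ln\ln\frac1\rho)^2\big)$ for convex $F$ under Rule C.

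The asymptotics are as $\rho\to0$, with absolute constants. Proofs appear in Appendix A.

**Interpretation of Theorem 5.4.** Neither the ratio nor the additive term depends on the dimension, the number of clients or the amount of drift. The algorithm is deterministic, so the bound also holds when the population reacts to the deployed models. For RCVaR, Rule H can use just the sizes $1$ and $\rho$, and its proof gives ratio $4\sqrt2$.

## 6 Lower Bounds

**Theorem 6.1 (Optimality).** For every sufficiently small $\rho$, there are criteria with floor $\rho$ of the following kinds:

1. a spectral criterion with price at least $\ln\ln\frac1\rho-O(\ln\ln\ln\frac1\rho)$;
2. a homogeneous criterion with price at least $\sqrt{\ln(1/\rho)}\,\exp\big(-O((\ln\ln\frac1\rho)^{2/3})\big)$;
3. a convex criterion with price $\Omega\big((\ln\frac1\rho/\ln\ln\frac1\rho)^2\big)$.

These bounds hold with affine losses, one individual per round and a centralized randomized learner. The first two criteria are coherent risk measures.

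To compare with existing methods, write $F_P(\theta)=F(\ell(\theta;Z))$ for $Z\sim P$. Call a learner *consistent* if $\frac1T\sum_t\mathbb EF_P(\theta_t)\to\min F_P$ whenever the individuals are i.i.d. from $P$.

For RCVaR, sublinear regret on the joint model-threshold objective underlying FedSRCVaR implies consistency. Indeed, the expected value of that objective at $(\theta,c)$ is at least $F_P(\theta)$, and its minimum is $\min F_P$ (compare Soma and Yoshida, 2020).

**Proposition 6.2 (Cost of consistency).** Let $F$ be RCVaR and $A=\epsilon+(1-\epsilon)/\rho$. For every $\alpha<A$, there is an instance on which no consistent learner has ratio $\alpha$.

Since $C_1\le F\le AC_1$, gradient descent on the average loss already has ratio $A$. In the worst case, a consistent RCVaR learner therefore offers no more protection than one that ignores fairness.

**Proposition 6.3 (Necessity of convexity).** For $\rho\le1/2$, the nonconvex functional $\min\{C_1,\sqrt\rho\,C_\rho\}$ has price at least $1/(8\sqrt\rho)$.

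Proofs for this section appear in Appendix B.

**Interpretation of Theorem 6.1.** The exponent $2$ arises because harm to a group has two magnitudes: the loss per member and the total loss. Each has about $\ln(1/\rho)/\ln\ln(1/\rho)$ well-separated values. A convex criterion can rank all pairs of these values. Each kind of harm can then become acceptable just after the learner has paid to avoid it.

## 7 Conclusions and Limitations

We determined the price of online group-blind fairness for spectral criteria up to a factor $1+o(1)$, for convex criteria up to a constant, and for homogeneous criteria up to $o(1)$ in the exponent.

The method needs convex losses and a known horizon. The constants for Rule C are large, and we report no experiments. By Proposition 6.2, robustness to drift also requires giving up exact optimality on some stationary streams. Our bounds leave open the lower-order factor for homogeneous criteria and the price of most individual criteria.

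## Appendix A: Analysis of Algorithm 1

Fix $\theta\in\Theta$ and write $\tilde v=v(L_\theta)+\xi\mathbf 1=v(L_\theta+\xi)$.

### A.1 Proof of Lemma 5.3

For part 1, use $L_{\rm alg}\le\max_ic_{i,a}+I_{t,a}L_{\rm alg}$ in (1).

For part 2, freeze the indicators and define the convex functions

$$f_t(\theta')=\sum_a\frac{g_{t,a}}{\rho_aT}\,\mathbb E_{P_t}[I_{t,a}\,\ell(\theta';Z)].$$

Then $f_t(\theta_t)=\langle g_t,\Delta_t\rangle$ and $\nabla_t\in\partial f_t(\theta_t)$. For any convex losses on a domain of diameter at most $M$, projected gradient descent with our step sizes has regret at most $\sqrt2M(\sum_t\|\nabla_t\|^2)^{1/2}$ (Orabona, 2019).

Here $\|\nabla_t\|\le G\sum_ag_{t,a}p_{t,a}$ and $g_{t,a}p_{t,a}\le A_a\kappa^2$. By the triangle inequality, the regret on $\mathcal I$ is at most

$$\sqrt2GM\sum_a\Big(\sum_{t\in\mathcal I}(g_{t,a}p_{t,a})^2\Big)^{1/2}\le\xi_0\sum_aA_a.$$

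If $A_a>0$, then $\gamma=\mathbf 1\{t\in\mathcal I\}\,g_{t,a}I_{t,a}/A_a$ lies in $[0,1]$ and has mean at most $\rho_a$. By (1), index $a$ contributes at most $A_aC_{\rho_a}(L_\theta)$ to $\sum_{t\in\mathcal I}f_t(\theta)$. If $A_a=0$, it contributes nothing. Adding the regret proves the claim. ∎

### A.2 Proof of Theorem 5.4, Homogeneous Criteria

We first establish (3). Set $b_a=0$ for each coordinate whose unit vector has $N$-value zero. These coordinates do not affect $N$. On the others, $v\mapsto N(|v|)$ is a norm.

John's theorem states that the minimum-volume ellipsoid $\mathcal E$ containing its unit ball is unique, and that the ball contains $\mathcal E/\sqrt m$. By uniqueness, $\mathcal E$ is invariant under sign changes. It is therefore axis-aligned, which gives (3).

Let $s=s_{T+1}$. By (4), $A\le b^2s$, and

$$\sum_ts_{t,a}\Delta_{t,a}=\tfrac12\Big(s_a^2-\sum_t\Delta_{t,a}^2\Big)\ge\tfrac12s_a(s_a-B\kappa^2).$$

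Lemma 5.3 now gives $\frac12\|bs\|_2^2\le\langle bs,b\tilde v\rangle$, so $\|bs\|_2\le2\|b\tilde v\|_2$. It also gives $v(L_{\rm alg})\le2s$. By (2) and (3),

$$F(L_{\rm alg})\le2\sqrt m\,\|bs\|_2\le4\sqrt m\,N(\tilde v)\le8\sqrt m\,F(L_\theta+\xi).\qquad∎$$

### A.3 Proof of Theorem 5.4, Spectral Criteria

Let $S=S_{T+1}$. By (4), $w_{t+1}\le(1+\kappa)w_t$. Since $m\ge3/\delta$ and $\kappa\le m^{-2}$, we have $(1+\kappa)^2\le1+\delta$.

Define $\phi(w)=\min\{(mw/\delta)^\delta,S^\delta\}/w$. The inequality $w+\delta S_t/m\ge w^{1-\delta}(\delta S_t/m)^\delta$ and the bound $S_t\le S$ give

$$\frac{S_t^\delta}{w+\delta S_t/m}\le\phi(w).$$

Also, $w\phi(w)$ is nondecreasing and $\int_0^S\phi=KS^\delta$. Hence, by (4),

$$\sum_tg_{t,a}p_{t,a}\le\frac{\mu_a}K\sum_t\phi(w_{t,a})(w_{t+1,a}-w_{t,a})\le(1+\kappa)\mu_aS^\delta.$$

Thus $A_a\le(1+\kappa)\mu_aS^\delta$. On the other side,

$$\sum_t\langle g_t,\Delta_t\rangle=\sum_tS_t^\delta(S_{t+1}-S_t)\ge\frac{S^{1+\delta}-S_1^{1+\delta}}{(1+\kappa)(1+\delta)}\ge\frac{S^\delta(S-S_1)}{(1+\kappa)(1+\delta)}.$$

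Since $S_1=B\kappa$, part 2 of Lemma 5.3 yields $S\le(1+\delta)^2N(\tilde v)$. Part 1 and (2) then give

$$F(L_{\rm alg})\le(1+(1+\delta)K)S\le(1+\delta)^3(1+(1+\delta)K)\,F(L_\theta+\xi).$$

Finally, $m=O(\delta^{-1}\ln\frac1\rho)$, so the factor is $\ln\ln\frac1\rho+O(1/\delta)$. ∎

### A.4 Proof of Theorem 5.4, Convex Criteria

The set $\mathcal P$ contains $\tilde v$ and is closed under coordinatewise maxima, so it contains every $q^e$. Both $q^e$ and $\lambda_e$ are nondecreasing in $e$. By construction, each $x\in\mathcal X_e$ satisfies $x\le r^e$ and $\tilde N(x)\le\lambda_{e+1}$.

**Step 1: an epoch ends only if $\tilde v\notin\mathcal X_e$.** Suppose $\tilde v\in\mathcal X_e$. Prices are nondecreasing within the epoch, and (4) gives $p_{t,a}\le\Delta_{t,a}/(2r_a^e)$. Lemma 5.3, applied to the epoch so far, yields

$$\sum_t\langle g_t,\Delta_t\rangle\le\langle g^+,\tilde v\rangle+\tfrac12\sum_t\langle g_t,\Delta_t\rangle.$$

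So the stopping test fails. In particular, the algorithm never runs past the end of the chain. If $J$ is the last epoch entered, then $\tilde N(\tilde v)\ge\lambda_J$.

**Step 2: $y$ stays bounded.** Let $\Phi=\sum_a\exp(y_a)$. We show by induction that its value $\Phi_0$ at the start of each epoch is at most $2m/\delta=2m^3$. Initially $\Phi_0=m$.

By (4), $\Delta_{t,a}/r_a^e\le\kappa/2\le\delta/2$. A round therefore raises $\Phi$ by at most $\langle g_t,\Delta_t\rangle/4$, which is at most $\delta\Phi/8$.

Consider the state after any round, before a possible reset. The test failed in all earlier rounds of the epoch, and prices have not decreased. Hence

$$\Phi\le\Phi_0+\tfrac12\langle g^+,x\rangle+\delta\Phi/8.$$

Put $\Phi'=\Phi-\frac12\langle g^+,x\rangle$. Since $x\le r^e$, we have $\Phi'\ge\Phi/2$. It follows that $\Phi'\le\Phi_0/(1-\delta/4)$ and $\Phi\le4\Phi_0$.

If the epoch ends, use $\exp(-w)\le1-w/2$ on $[0,1]$ and $\delta\le1/4$. The potential after the reset is at most

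$$m+\exp(-\delta)\,\Phi'\le m+(1-\delta/2)\Phi_0\le2m/\delta.$$

This completes the induction. Thus $0\le y_a\le\ln(8m^3)$ throughout.

**Step 3: summing over epochs.** Let $y^e$ be the state at the start of epoch $e$, and let $s^e$ be the sum of $\Delta_t$ over that epoch. For $e<J$, the reset rule and $r^e\le r^{e+1}$ give

$$s^e/8\le r^{e+1}y^{e+1}-r^ey^e+x^e+\delta r^e.$$

For the last epoch, Step 2 gives $s^J/8\le\ln(8m^3)\,r^J-r^Jy^J$. Summing and applying part 1 of Lemma 5.3,

$$v(L_{\rm alg})\le(2+8\ln(8m^3))\,r^J+8\sum_{e<J}(x^e+\delta r^e).\tag{5}$$

**Step 4: old epochs are negligible.** For $q,q'\in\mathcal P$, the sequence $\log_2(q'_a/q_a)$ changes by at most $1$ between consecutive indices.

For $(q,q')=(q^e,q^{e+1})$, this sequence is nonnegative and has an entry of at least $h$. Its sum is therefore at least $h+(h-1)+\dots+1\ge h^2/2$.

Over $n=\lceil4m^2/h^2\rceil$ epochs, the sum is at least $2m^2$. Some entry is then at least $2m$, so every entry is at least $m$. Hence $r^{e+n}\ge2^mr^e$.

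**Step 5: conclusion.** Let $\mathcal K=\{v\ge0:\tilde N(v)\le\tilde N(\tilde v)\}$. This set is closed, convex and downward closed, and contains $\xi\mathbf 1$. Its gauge $\|\cdot\|_{\mathcal K}$ is monotone and sublinear on $\mathbb R^m_+$.

By Step 1, $x^e\in\mathcal K$ for $e<J$, and each coordinate of $q^J$ is attained by some point of $\mathcal K$. Thus $\|q^J\|_{\mathcal K}\le m$ and $\|r^J\|_{\mathcal K}\le2m^{3/2}$.

Each summand $x^e+\delta r^e$ in (5) consequently has gauge at most $3$. It is also at most $2r^e$, so its gauge is at most $4m^{3/2}2^{-jm}$ when $J-e\ge jn$. These gauges sum to at most

$$n\Big(3+\frac{4m^{3/2}}{2^m-1}\Big)\le7n.$$

Therefore $\|v(L_{\rm alg})\|_{\mathcal K}\le\alpha/2$ for

$$\alpha=4m^{3/2}(2+8\ln(8m^3))+112n=O(m^2/\ln^2m).$$

By (2), $F(L_{\rm alg}/\alpha)\le\tilde N(2v(L_{\rm alg})/\alpha)\le\tilde N(\tilde v)\le F(L_\theta+\xi)$. ∎

## Appendix B: Proofs of the Lower Bounds

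Each hard instance has finitely many types of individuals, including a *null* type with zero loss. A guarantee on every stream also holds in expectation over a random stream. We divide time into $J$ equal stages and draw types independently from a stage-specific distribution. The instance stays fixed as $T\to\infty$, and $o(1)$ denotes a term whose expected absolute value vanishes.

Suppose a type has loss $h$ times one coordinate of $\theta$, and appears with probability $Ju$ in each round of one stage. Let $x$ be the learner's average of that coordinate over the stage. The type forms a fraction $u+o(1)$ of the population and contributes $hux+o(1)$ to the mean loss, because both errors are averages of bounded martingale differences. Using this group in (1), after trimming any excess mass, gives

$$C_u(L_{\rm alg})\ge hx-o(1).\tag{6}$$

For fixed $\theta$, the law of $L_\theta$ converges in total variation. The criteria below are continuous under this convergence and under vanishing shifts, so we evaluate them at the limit. If $L$ is a sum of pieces, the $i$-th equal to $h_i$ on mass $u_i$ and zero elsewhere, then sublinearity gives

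$$C_u(L)\le\sum_i\min\{h_i,\ h_iu_i/u\}.\tag{7}$$

A criterion with a given floor also has every smaller floor.

### B.1 Proof of Theorem 6.1, Convex Criteria

Let $n\ge2$, $J=n^2$ and $\Lambda=2J^2$. Number the pairs $(i,j)\in[n]^2$ lexicographically by $e\in[J]$, and put

$$h_e=\Lambda^i,\qquad u_e=\Lambda^{j-i-n-1}.$$

Then $h_eu_e\le1/\Lambda$. For $e'<e$, either $h_{e'}\le h_e/\Lambda$ or $h_{e'}u_{e'}\le h_eu_e/\Lambda$. With $W_e=\Lambda^{(n+1)e}$, define

$$F(L)=\max\Big\{W_{J+1}\big(JC_1(L)-1\big),\ \max_{e\le J}W_e\Big(\frac{\Lambda\,C_{u_e}(L)}{Jh_e}-1\Big)\Big\}.$$

This is a convex criterion with floor $\Lambda^{-2n}$.

Take $\Theta=[0,1]^J$. In stage $e$, an individual has loss $1-\theta_e$ with probability $1/2$, has loss $h_e\theta_e$ with probability $Ju_e$, and is null otherwise. *Stream $k$* runs stages $1,\dots,k$ and is null afterwards.

On stream $k$, consider the fixed model with $\theta_e=1$ for $e<k$ and $\theta_k=0$.

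- Its mean loss is at most $1/(2J)+J/\Lambda=1/J$, so the first term of $F$ is nonpositive.
- For $e\ge k$, each of its $k$ pieces contributes at most $h_e/\Lambda$ to the bound (7) on $C_{u_e}$. So term $e$ is nonpositive.
- For $e<k$, term $e$ is at most $W_e\Lambda^n\le W_k/\Lambda$.

Thus this model has $F\le W_k/\Lambda$.

Suppose the learner has ratio $\alpha$, and let $x_e$ be its average of coordinate $e$ during stage $e$. The law of $x_k$ is the same on streams $k$ and $J$. On stream $k$, term $k$ and (6) give, for large $T$,

$$\frac{\Lambda\,\mathbb Ex_k}{\alpha J}\le2,\qquad\text{that is,}\qquad\mathbb Ex_k\le\alpha/J.$$

On stream $J$ we have $JC_1(L_{\rm alg})\ge\frac12\sum_e(1-x_e)-o(1)$. The first term of $F$ then forces $(J-\alpha)/(2\alpha)\le2$, so $\alpha\ge n^2/5$.

The largest $n$ with $(2n^4)^{-2n}\ge\rho$ has order $\ln\frac1\rho/\ln\ln\frac1\rho$. ∎

### B.2 Proof of Theorem 6.1, Spectral and Homogeneous Criteria

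A *menu game* has $J\le m$ stages and fixed menu sizes $n_e\le m$. Nature jointly draws labelings $a_e:[n_e]\to[m]$ and correct items $i_e\in[n_e]$. The player chooses a distribution $x_e$ on $[n_e]$, using only $a_1,\dots,a_e$ and independent randomness.

**Lemma B.1 (Embedding).** Let $\mathcal U$ be a fixed nonempty family of subsets of $[m]$, and let $X=\{a_e(i_e):e\le J\}$. Suppose that $|U\cap X|\le\lambda$ always holds for all $U\in\mathcal U$. Suppose also that every player satisfies

$$\mathbb E\max_{U\in\mathcal U}\sum_{a\in U}\max\{x_e(i):a_e(i)=a\}\ge V,$$

where an empty maximum is zero. Then some homogeneous criterion with floor $(8m^3)^{-2m}$ has price at least $V/(\lambda+1/m)$. It is a coherent risk measure, and it is spectral if $|\mathcal U|=1$.

*Proof.* Put $\Lambda=8m^3$ and $u_a=\Lambda^{-2a}$ for $0\le a\le m$. Define

$$F(L)=\max_{U\in\mathcal U}\Big\{\Big(1-\sum_{a\in U}\Lambda^{-a}\Big)C_1(L)+\sum_{a\in U}\Lambda^{-a}C_{u_a}(L)\Big\}.$$

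This is a maximum of convex combinations of CVaRs, so it is coherent.

Let $\Theta$ be the product of the simplices on $[n_1],\dots,[n_J]$. Type $(e,i,a)$ has loss $\Lambda^a\theta_{e,i}$. In stage $e$, type $(e,i,a_e(i))$ appears with probability $Ju_{a_e(i)}$ for each $i$. These probabilities sum to less than one, and the remainder is null.

The learner's stage averages form a valid player. By (6), $\mathbb EF(L_{\rm alg})\ge V-o(1)$.

Now take the fixed model that selects every correct item. For each $a\in X$ it has loss $\Lambda^a$ on mass at most $mu_a$, and it has no other loss. By (7), for $0\le c\le m$,

$$\Lambda^{-c}C_{u_c}(L_\theta)\le\mathbf 1\{c\in X\}+m\sum_{a\ne c}\Lambda^{-|a-c|}\le\mathbf 1\{c\in X\}+4m/\Lambda.$$

Summing over $c\in U\cup\{0\}$ gives $F(L_\theta)\le\lambda+1/m$. ∎

**Spectral criteria.** Let $\sigma$ be a uniformly random permutation of $[m]$. Menu $e$ lists $\{\sigma_e,\dots,\sigma_m\}$ in increasing order, and the correct label is always $\sigma_m$. Take $\mathcal U=\{[m]\}$, so $\lambda=1$.

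Given the first $e$ menus, $\sigma_e$ is uniform on menu $e$. It therefore receives expected weight $1/(m-e+1)$, and we may take $V=\sum_{j\le m}1/j\ge\ln m$. The largest $m$ with $(8m^3)^{-2m}\ge\rho$ has order $\ln\frac1\rho/\ln\ln\frac1\rho$. This proves part 1.

**Homogeneous criteria.** Let $n\ge2$, $b=2^n$ and $k=n^2$. The stages are the leaves $l\in[b]^k$ of a complete $b$-ary tree, in lexicographic order. Nature draws an assignment $\omega$ of independent fair bits to the non-root nodes.

The items at leaf $l$ are the strings $\sigma\in\{0,1\}^k$. The correct item $\sigma^\omega(l)$ lists the bits on the path to $l$. Write $\bar\sigma^\omega(l)$ for its bitwise complement.

*Labels.* The *record* of $(l,\sigma)$ under $\omega$ consists of $k$ strings. String $j$ lists the bits of the earlier siblings of the depth-$j$ node on the path to $l$, followed by $\sigma_j$. It is padded with zeros to length $b$.

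We compress records by Reed–Solomon fingerprints. Split $l$ into chunks $l^1,\dots,l^n$ of $n$ digits each, viewed as elements of the field of size $2^{n^2}$. Let $Q_i$ be the polynomial whose coefficients are the bits of the first $in$ strings of the record. Its degree is less than $bk$. The label is

$$a^\omega_l(\sigma)=\big(l,\ Q_1(l^2),\ \dots,\ Q_{n-1}(l^n)\big).$$

There are at most $m=2^{2n^3}$ labels. Let $\mathcal U$ consist of the sets $U(\omega')=\{a_l^{\omega'}(\bar\sigma^{\omega'}(l)):l\in[b]^k\}$, over all assignments $\omega'$.

*The value $V$.* The menus up to stage $l$ depend only on bits of nodes whose leaves all precede $l$. Hence $\bar\sigma^\omega(l)$ is uniform and independent of the player's choice at $l$. It receives expected weight $2^{-k}$. Different leaves have different labels, so choosing $U(\omega)$ shows that we may take $V=2^{n^3-n^2}$.

*The overlap $\lambda$.* Fix $\omega$ and $\omega'$. At each leaf, compare the record of $\sigma^\omega(l)$ under $\omega$ with the record of $\bar\sigma^{\omega'}(l)$ under $\omega'$. Their first $j$ strings depend only on the depth-$j$ node of the path. Call that node *tied* if these strings coincide.

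The root is tied, and children of untied nodes are untied. A child of a tied node is tied exactly when it is the first sibling on which $\omega$ and $\omega'$ differ. So each depth has at most one tied node.

At an untied node of depth $in$ with $i<n$, the two polynomials $Q_i$ are distinct. They agree at fewer than $bk$ values of the next chunk.

Now count the leaves where the two labels agree. Classify them by the largest $i\in\{0,\dots,n-1\}$ for which the depth-$in$ ancestor is tied. Given $i$, the first $i$ chunks are determined. The next chunk has at most $2^{n^2}$ values, and each later chunk has at most $bk$ values given its predecessors. Therefore

$$|X\cap U(\omega')|\le n\,2^{n^2}(bk)^{n-1}\le2^{4n^2}.$$

Lemma B.1 gives price at least $2^{n^3-5n^2-1}$. Take the largest $n$ with $(8m^3)^{-2m}\ge\rho$. Then $\ln\frac1\rho=2^{2n^3+O(n^2)}$, which proves part 2. ∎

### B.3 Proof of Proposition 6.2

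Choose $\delta>0$ with $\alpha(1+\delta)<A$, and put $H=(1+\delta)/(A\rho)$. Let $\Theta=[0,1]$. Under $P$, the loss is $\theta+H(1-\theta)$ with probability $\rho$, and $\theta$ otherwise. Then $F_P(\theta)=1+\delta(1-\theta)$, so consistency gives $\sum_t\mathbb E(1-\theta_t)=o(T)$.

Replace every individual after round $\lfloor\rho T\rfloor$ by a null one. The learner's earlier decisions are unchanged. All loss now lies on mass at most $\rho$, so $F=AC_1$. The learner has expected value at least $A\rho-o(1)$, while $\theta=0$ has value $(1+\delta)\rho+o(1)$. This rules out ratio $\alpha$. ∎

### B.4 Proof of Proposition 6.3

Let $\Theta=[0,1]$. Each individual is *rare* with probability $\rho$ and *common* otherwise. In the first half of the stream, rare individuals have loss $\theta/\sqrt\rho$ and common ones have loss $1-\theta$. Let $x$ be the learner's average of $\theta_t$ over this half. Consider two continuations.

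- Rare individuals have loss $1/\sqrt\rho$ and common ones have loss $0$. The model $\theta=1$ has value at most $\sqrt\rho+o(1)$. Up to $o(1)$, the learner has $C_1\ge(1-x)/4$ and $\sqrt\rho\,C_\rho\ge1/2$.
- Rare individuals have loss $0$ and common ones have loss $1$. The model $\theta=0$ has value at most $\sqrt\rho$. Up to $o(1)$, the learner has $C_1\ge1/4$ and $\sqrt\rho\,C_\rho\ge x/2$.

The learner's two expected values sum to at least $1/4-o(1)$, so one of them is at least $1/8-o(1)$. Its ratio is therefore at least $1/(8\sqrt\rho)$. ∎
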